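\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Near-Optimal Compressed Sensing Microscopy\\ with Adaptively Aimed Line Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A line probe microscope reads line integrals of a sample one at a time. We determine, up to logarithmic factors, how many readings it needs to image an arbitrary nonnegative sample with $k$ active pixels of bounded contrast in a field of radius $n$. If each scan may be aimed using the earlier ones, then about $n+k$ readings, taken at about $\sqrt k$ angles, suffice for stable reconstruction. The features need not be separated or randomly placed. For a bandlimited probe both counts are optimal, whereas for $k\le n$ every schedule fixed in advance needs about $nk$ readings and $k$ angles. At $k=n$, therefore, a fixed schedule is essentially as costly as a raster scan, while an aimed one uses the square root of that number of readings. The proof rests on a one-sided Plancherel inequality for the Radon transform. It shows that the error in an estimate of a nonnegative image is always visible on lines sampled according to the estimate itself.
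\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} cost of a scanning probe image is governed by the number of readings, and a point probe needs one for each pixel. The line probe of \cite{oneil} instead integrates the sample along a straight line. Kuo, Dorfi, Esposito and Wright \cite{kuo} studied this instrument from the viewpoint of compressed sensing (CS). They proved that three random scans determine $k$ discs whose separation is of order $k^2$ radii. For random non-overlapping discs at fixed density, their simulations suggest that about $\sqrt k$ scans and $k$ readings suffice. They also observed that line scans are poorly suited to overlapping features, and they asked for a rigorous relation between the complexity of an image and the number of measurements it requires.

This paper gives that relation in the worst case. It depends on a capability of the instrument that \cite{kuo} does not use: the scans are taken in sequence, so each can be aimed using the previous ones. Without aiming, overlapping features are a real obstruction. A thin fibre of length $k$ can carry detail that is visible only on lines through it within an angle of about $1/k$. A fixed schedule must provide for every position and direction of such a fibre. With aiming, the obstruction disappears, and the counts observed in \cite{kuo} hold for \emph{every} arrangement of the features. The only additional costs are logarithmic factors and the roughly $n$ readings needed to find even one particle.

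Section~\ref{sec:model} sets up the model. Section~\ref{sec:properties} proves the inequality that makes aiming possible, and then the lower bounds. Section~\ref{sec:algorithm} presents the algorithm and the main theorem. Section~\ref{sec:offgrid} treats motifs that do not lie on a grid.

\subsection{Contribution}

\begin{itemize}
\item We give an adaptive strategy that stably recovers any $k$-sparse nonnegative image of bounded contrast from $O((n+k)\log^7n)$ readings at $O(\sqrt k\log^{15/2}n)$ angles (Theorem~\ref{thm:main}). It tolerates adversarial noise and a faint background.
\item For a bandlimited probe we prove matching lower bounds, and much larger ones for fixed schedules (Theorem~\ref{thm:lower}). For $k\le n^2$, up to powers of $\log n$, the counts are
\begin{center}
\begin{tabular}{l|c|c}
 & angles & readings\\\hline
fixed schedule (necessary) & $\min(k,n)$ & $n\min(k,n)$\\
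aimed scans (necessary and sufficient) & $\sqrt k$ & $n+k$
\end{tabular}
\end{center}
\item We prove a Plancherel inequality for the Radon transform that survives truncation of the data at a height determined by the negative part of the function alone (Proposition~\ref{prop:key}).
\end{itemize}

\subsection{Related work}

\subsubsection{Sparse tomography with fixed angles}
Phase transitions in sparse tomography are well documented numerically \cite{jorgensen}. The closest guarantee for general supports is due to Alberti, Felisi, Santacesaria and Trapasso \cite{alberti}. They recover images with $k$ nonzero wavelet coefficients, of arbitrary signs and sizes, from about $k$ complete projections at random angles. At our resolution this amounts to $nk$ readings. Dossal, Duval and Poon \cite{dossal} recover point sources in the plane from three directions, provided the resolution is fine enough to separate their projections. Boyer, Bigot and Weiss \cite{boyer} give guarantees for block measurements that depend on the support, and they show how knowledge of the support can guide the sampling law. Here the support is unknown and must be found within the same budget.

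\subsubsection{Adaptive acquisition}
For unrestricted linear measurements, adaptivity can save only a logarithmic factor in sparse recovery at constant accuracy \cite{ipw}. Davenport, Massimino, Needell and Woolf \cite{davenport} study adaptivity under physical constraints on the measurements, mainly through its effect on the estimation error. Sequential selection of tomographic angles or beams is developed in \cite{batenburg,burger,helin,dinh}, with design criteria and numerical evidence. We know of no earlier proof that it reduces the number of line integrals needed for sparse images by a polynomial factor.

\subsubsection{Mathematical tools}
Our update combines the additive and multiplicative algebraic reconstruction techniques \cite{gordon}. Its analysis uses the potential argument for exponentiated gradient methods \cite{kivinen}. Importance sampling of equations is familiar from \cite{strohmer}, and restarts for sparse recovery from \cite{agarwal}. The count of angles is a form of C\'ordoba's Kakeya maximal inequality \cite{cordoba}, with the Fourier proof of Bourgain \cite{bourgain}. Proposition~\ref{prop:key} uses $A_1$ weights and a Calder\'on--Zygmund stopping argument \cite{stein}. The lower bound quantifies the principle that an edge is seen only by lines tangent to it \cite{quinto}.

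\section{Measurement model for aimed scans}\label{sec:model}

\subsection{Line readings}
Put $u_\theta=(\cos\theta,\sin\theta)$, $u_\theta^\perp=(\sin\theta,-\cos\theta)$ and $t_\theta(x)=\langle u_\theta^\perp,x\rangle$. The line projection $\mc L_\theta[f](t)$ is the integral of $f$ over $\{x:t_\theta(x)=t\}$. We write $\E_\theta$ for the average over $[0,2\pi)$ and give the set of lines the measure $d\tau=d\theta\,dt/2\pi$. By Fubini's theorem, for $f,F\ge0$,
\begin{equation}\label{eq:fubini}
\int_{\R^2} f(x)\,\E_\theta F(\theta,t_\theta(x))\,dx=\int \mc L_\theta[f](t)\,F(\theta,t)\,d\tau .
\end{equation}

As in the discretized model of \cite{kuo}, the sample is $D*X$. Here $D$ is a circularly symmetric motif, and $X\ge0$ is supported on the pixels $\Omega=\{w\in\Z^2:|w|\le n\}$. A probe with point spread function $\psi$ measures
\begin{equation}
\mc AX(\theta,t)=\sum_{w\in\Omega}X_w\,\varphi(t-t_\theta(w)),\qquad \varphi=\psi*\mc L_0[D].
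\end{equation}
A \emph{reading} returns this number with an error of at most $\delta$. The errors may be chosen by an adversary who sees the whole past.

We use $\wh f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$, with a sum for functions on $\Z^2$. The profile $\varphi$ is known, real and continuous, and it satisfies:
\begin{itemize}
\item[(A1)] $\int\varphi=1$ and $|\varphi(t)|\le C_0(1+|t|)^{-3}$, where $C_0\ge1$.
\item[(A2)] For each $\xi\in\R^2$ there is $j\in\Z^2$ with $\wh\varphi(|\xi+2\pi j|)\ne0$.
\end{itemize}
Condition (A2) says that complete data determine the pixels stably. Indeed, for $e\in\R^\Omega$, the projection slice theorem gives
\begin{equation}\label{eq:riesz}
\int|\mc Ae|^2d\tau=\frac1{2\pi^2}\int_{\R^2}\frac{|\wh\varphi(|\xi|)|^2}{|\xi|}\,|\wh e(\xi)|^2d\xi\ \ge\ c\|e\|_2^2 .
\end{equation}
The inequality follows by periodizing the weight and using compactness of the torus.

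Condition (A2) holds if $\wh\varphi$ has no zero in $[0,\sqrt2\pi]$, as for Gaussians. It also holds for every compactly supported $\varphi$, as for discs of any radius. In that case $\wh\varphi$ has $O(R)$ zeros in $[0,R]$, whereas $|\xi+2\pi j|$ takes at least $cR^{4/3}$ values there, since a circle of radius at most $R$ contains $O(R^{2/3})$ lattice points \cite{jarnik}.

\subsection{Scanning strategies}
A \emph{scan} is a set of readings at one angle. A \emph{strategy} chooses scans, possibly at random, and outputs an estimate $\wh X$. It is a \emph{fixed schedule} if the lines it reads do not depend on the values it obtains.

Throughout, $b\ge1$ is a fixed accuracy exponent, $L=\log n$, and $n$ is sufficiently large in terms of $\varphi$ and $b$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\varphi$ and $b$.

\section{Power and limits of line readings}\label{sec:properties}

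\subsection{A weight on lines and its cost}
Let $K(t)=(1+|t|)^{-1-1/L}$. Then $|\varphi|\le C_0K$ and
\begin{equation}\label{eq:K}
K(t+s)\le(1+|s|)^{1+1/L}K(t),\qquad \int K=2L,\qquad K*K\lesssim LK .
\end{equation}
The last bound holds because one of $|s|$ and $|t-s|$ is at least $|t|/2$. Note also that $(1+|s|)^{1/L}\lesssim1$ for $|s|\le8n$. For $v\in\R_+^\Omega$ define
\[
\mc Kv(\theta,t)=\sum_wv_wK(t-t_\theta(w)),\qquad \mu=\mu_v=1+\mc Kv .
\]
The algorithm will read lines with intensity proportional to $\mu_v$, where $v$ dominates its current estimate. The next lemma bounds the resulting numbers of readings and of angles.

\begin{lemma}\label{lem:cost}\emph{[Cost of the weight]} For every $v\in\R_+^\Omega$,
\[
\int_{|t|\le2n}\mu_v\,d\tau\le4n+2L\|v\|_1,\qquad \E_\theta\sup_t\mu_v(\theta,t)\le1+CL^{3/2}\|v\|_2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\int K=2L$. For the second, let $g(t)=e^{-t^2/2}$. By \eqref{eq:K} we have $K\lesssim K*g$, so
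\[
\sup_t\mc Kv(\theta,t)\lesssim L\sup_t\sum_wv_wg(t-t_\theta(w))\lesssim L\int_\R g(\omega)\,|\wh v(\omega u_\theta^\perp)|\,d\omega .
\]
The average of the last integral over $\theta$ is a constant times $\int_{\R^2}g(|\xi|)|\wh v(\xi)|\,|\xi|^{-1}d\xi$. The region $|\xi|\le1/n$ contributes $O(\|v\|_1/n)=O(\|v\|_2)$. By Cauchy--Schwarz and Parseval, the rest contributes at most
\[
\Big(\int g(|\xi|)|\wh v|^2d\xi\Big)^{1/2}\Big(\int_{|\xi|>1/n}g(|\xi|)|\xi|^{-2}d\xi\Big)^{1/2}\lesssim\|v\|_2\sqrt L .\qedhere
\]
\end{proof}

\subsection{Visibility of the error on weighted lines}
Let $e$ be the true image minus an estimate. Inequality \eqref{eq:riesz} alone does not help with sampling, because its left side could be carried by a few very bright lines that the estimate gives no reason to read. We therefore replace the square by
\[
H(z)=\min\{z^2,\ \mu|z|\},
\]
where $\mu$ is evaluated on the line in question. Note that $H(z+z')\le4H(z)+4H(z')$.

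\begin{proposition}\label{prop:key}\emph{[One-sided Plancherel inequality]} Let $v\in\R_+^\Omega$ and $\mu=\mu_v$. If $e\in\R^\Omega$ satisfies $-v\le e\le1$, then
\[
\|e\|_2^2\le CL^4\int_{|t|\le2n}H(\mc Ae)\,d\tau .
\]
\end{proposition}

The weight contains no information about the positive part of $e$. The idea of the proof is to tilt an unexpectedly bright line about one of its points. Positivity prevents its brightness from falling quickly, so the line lies in a wide fan on which the discrepancy is visible even after truncation.

To make this precise, write $e=p-q$ with $p=e_+$ and $q=e_-\le v$, and set $G=\mc Kp$. Let $\gamma\ge1$ be a constant, to be fixed below. On the pencil of lines through $x\in\R^2$ define
\[
G_x(\theta)=G(\theta,t_\theta(x)),\quad \mu_x(\theta)=\mu(\theta,t_\theta(x)),\quad
\varrho(x)=\frac{\E_\theta G_x}{\E_\theta\mu_x},\quad \nu(x)=\E_\theta\big[\mu_x\1_{\{G_x\ge\gamma\mu_x\}}\big].
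\]

\begin{lemma}\label{lem:pencil}\emph{[Tilting a bright line]} There is $\Lambda\asymp L$, $\Lambda\ge1$, such that the following hold with $M=2\gamma\Lambda$ whenever $|x|\le7n$.
\begin{itemize}
\item[(i)] If $\varrho(x)\ge M$, then $\E_\theta\mu_x\le2\Lambda\nu(x)$.
\item[(ii)] In all cases, $\E_\theta\big[G_x\1_{\{G_x>M\mu_x\}}\big]\le4\Lambda\max\{M,\varrho(x)\}\,\nu(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\langle f\rangle_I$ for the mean of $f$ over an arc $I$. We first show that
\begin{equation}\label{eq:A1}
\langle f\rangle_I\le\Lambda\inf_If\qquad\text{for } f\in\{G_x,\mu_x\}\text{ and all arcs }I .
\end{equation}
This property is preserved by nonnegative linear combinations, so it suffices to check it for $f(\theta)=K(t_\theta(x-w))$. We have $f\asymp(1+Rd(\theta))^{-1}$, where $R=|x-w|\le8n$ and $d$ is the distance to a set $\theta_0+\pi\Z$. We may assume $R>0$. Let $d_*=\sup_Id$, so that $\inf_If\asymp(1+Rd_*)^{-1}$. If $|I|\le d_*/2$, then $d\ge d_*/2$ on $I$ and the claim is clear. Otherwise
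\[
\langle f\rangle_I\lesssim\frac1{d_*}\int_0^{d_*}\frac{ds}{1+Rs}=\frac{\log(1+Rd_*)}{Rd_*}\lesssim\frac{L}{1+Rd_*}.
\]
This proves \eqref{eq:A1}.

Call $I$ \emph{heavy} if $\langle G_x\rangle_I\ge M\langle\mu_x\rangle_I$. On at least half of a heavy arc, Markov's inequality and \eqref{eq:A1} give
$\mu_x\le2\langle\mu_x\rangle_I\le(2\Lambda/M)G_x=G_x/\gamma$. Hence every heavy arc satisfies
\begin{equation}\label{eq:heavy}
|I|\inf_I\mu_x\le2\int_I\mu_x\1_{\{G_x\ge\gamma\mu_x\}}\,d\theta .
\end{equation}
If $\varrho(x)\ge M$, the whole circle is heavy, and \eqref{eq:A1} and \eqref{eq:heavy} give (i). Multiplying by $\varrho(x)$ gives (ii) in this case.

If $\varrho(x)<M$, consider the maximal heavy dyadic arcs. They are disjoint, and by continuity they cover $\{G_x>M\mu_x\}$. The parent $I'$ of such an arc $I$ is not heavy, so
\[
\int_IG_x\le\int_{I'}G_x\le M\int_{I'}\mu_x\le2M\Lambda|I|\inf_I\mu_x .
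\]
Apply \eqref{eq:heavy} and sum over $I$ to obtain (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $Z=\mc Ae$, and let $\Phi=\int H(Z)\,d\tau$, the integral being over all lines.

\emph{Step 1: lines on which $G$ dominates $\mu$.}
For $\beta\ge1$ put $K_\beta(t)=K(t/\beta)$, so that $K\le K_\beta\le\beta^{3/2}K$. By (A1) and \eqref{eq:K},
\[
|K_\beta*\varphi-K_\beta|\le K_\beta\int|\varphi(s)|\big((1+|s|/\beta)^{3/2}-1\big)\,ds .
\]
By dominated convergence we may fix $\beta$, depending only on $\varphi$, so that the integral is at most $1/2$. Then $\frac12K\le K_\beta*\varphi\le\frac32\beta^{3/2}K$. Set $\gamma=6\beta^{3/2}$ and $\mc E=\{G\ge\gamma\mu\}$. Convolving in $t$ and using $q\le v$, we get
\[
K_\beta*Z\ \ge\ \tfrac12G-\tfrac32\beta^{3/2}\mu\ \ge\ \tfrac14G\qquad\text{on }\mc E .
\]
Split $Z=Z_1+Z_2$, where $Z_1=Z\1_{\{|Z|\le\mu\}}$. At each point of $\mc E$, one of $|K_\beta*Z_1|$ and $|K_\beta*Z_2|$ is at least $G/8$. Since $\mu\le G$ there,
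\[
G\mu\le64|K_\beta*Z_1|^2+8\mu\,(K_\beta*|Z_2|)\qquad\text{on }\mc E .
\]
By \eqref{eq:K}, $\|K_\beta\|_1\lesssim L$ and $K_\beta*\mu\lesssim L\mu$. Therefore
\begin{equation}\label{eq:Psi}
\Psi:=\int_{\mc E}G\mu\,d\tau\lesssim L^2\int Z_1^2\,d\tau+L\int\mu|Z_2|\,d\tau\lesssim L^2\Phi .
\end{equation}
The function $f(x)=\1_{\{|x|\le7n\}}\sum_wp_w(1+|x-w|)^{-2}$ satisfies $\mc L_\theta[f]\lesssim G$. Applying \eqref{eq:fubini} with $F=\mu\1_{\mc E}$ gives
\begin{equation}\label{eq:nu}
\sum_wp_w\int_{|x|\le7n}\frac{\nu(x)\,dx}{(1+|x-w|)^2}\lesssim\Psi .
\end{equation}

\emph{Step 2: pixels that are bright from most directions.}
For $w\in\Omega$ and $|x|\le7n$, \eqref{eq:K} shows that $G_x$ and $G_w$ agree within a factor $C(1+|x-w|)$, and so do $\mu_x$ and $\mu_w$. Hence $\varrho(x)$ and $\varrho(w)$ agree within a factor $C_1(1+|x-w|)^2$.

Split $p=p'+p''$, where $p''$ is the restriction of $p$ to $\{w:\varrho(w)\ge4C_1M\}$. For such $w$, Lemma~\ref{lem:pencil}(i) applies at every $x$ with $|x-w|\le1$. Together with \eqref{eq:nu} this gives
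\[
\sum_wp''_w\,\E_\theta\mu_w\lesssim\sum_wp''_w\int_{|x-w|\le1}\E_\theta\mu_x\,dx\lesssim L\Psi .
\]
We have $p\le1$, $\mu\ge1$ and $\int|\varphi(s)|\mu(\theta,t+s)\,ds\lesssim\mu(\theta,t)$. It follows that
\begin{equation}\label{eq:cluster}
\|p''\|_2^2+\int\mu\,|\mc Ap''|\,d\tau\lesssim L\Psi .
\end{equation}

\emph{Step 3: the remaining pixels.}
Let $e'=p'-q$ and $Z'=\mc Ae'=Z-\mc Ap''$. Then $|Z'|\lesssim G+\mu$. We bound $\int|Z'|^2d\tau$ on three sets that cover all lines.

On $\{G\le M\mu\}$ we have $|Z'|\lesssim M\mu$. Hence $|Z'|^2\lesssim MH(Z')\lesssim L(H(Z)+\mu|\mc Ap''|)$. By \eqref{eq:cluster}, this set contributes $O(L\Phi+L^2\Psi)$.

The set $\mc F=\{G>M\mu,\ |t|\le2n\}$ is contained in $\mc E$, and on it
\[
|Z'|^2\lesssim\mu^2+G\sum_wp'_w(1+|t-t_\theta(w)|)^{-3}.
\]
The term $\mu^2$ contributes at most $\Psi$. For the other term, let $s=|t-t_\theta(w)|\le3n$. Consider a segment of length $1+s$ of the line $(\theta,t)$, starting at the point nearest to $w$. It lies in $\{|x|\le7n\}$ and within distance $2(1+s)$ of $w$. Thus
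\[
(1+s)^{-3}\lesssim\mc L_\theta\big[\1_{\{|x|\le7n\}}(1+|x-w|)^{-4}\big](t).
\]
By \eqref{eq:fubini}, the contribution of this term is at most a constant times
\[
\sum_wp'_w\int_{|x|\le7n}\frac{\E_\theta[G_x\1_{\{G_x>M\mu_x\}}]}{(1+|x-w|)^4}\,dx .
\]
When $p'_w>0$ we have $\varrho(x)\lesssim M(1+|x-w|)^2$. So Lemma~\ref{lem:pencil}(ii) and \eqref{eq:nu} bound the last display by $C\Lambda M\Psi\lesssim L^2\Psi$.

On $\{|t|>2n\}$, both $|Z|$ and $|Z'|$ are $O(\|e\|_1|t|^{-3})$. Their squares therefore integrate to $O(n^{-5}\|e\|_1^2)=O(n^{-3}\|e\|_2^2)$.

\emph{Step 4: conclusion.}
Apply \eqref{eq:riesz} to $e'$, and use Step 3, \eqref{eq:Psi} and \eqref{eq:cluster}:
\[
\|e\|_2^2=\|e'\|_2^2+\|p''\|_2^2\lesssim L^4\Phi+n^{-3}\|e\|_2^2\lesssim L^4\int_{|t|\le2n}H(Z)\,d\tau+L^4n^{-3}\|e\|_2^2 .
\]
For large $n$ the last term is absorbed into the left side.
\end{proof}

\subsection{Obstacles to reconstruction from few readings}
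For the lower bounds we consider a probe of finite resolution:
\begin{itemize}
\item[(B)] $\wh\varphi$ vanishes outside $[-5,5]$, and $|\varphi(t)|\le Ce^{-\sqrt{|t|}}$.
\end{itemize}
Since $\sqrt2\pi<5$, this is compatible with (A1), (A2) and $\varphi\ge0$. An example is the classical product $c\prod_{j\ge1}(\sin(a_jt)/a_jt)^2$, with $a_j\propto j^{-3/2}$ and $2\sum a_j=5$. When $\wh\varphi$ is supported in $[-5,5]$, Poisson summation gives, for Schwartz functions $f$,
\begin{equation}\label{eq:poisson}
\sum_{w\in\Z^2}f(w)\varphi(t-t_\theta(w))=\frac1{2\pi}\int_{-5}^5\wh\varphi(\omega)e^{i\omega t}\sum_{j\in\Z^2}\wh f(\omega u_\theta^\perp+2\pi j)\,d\omega .
\end{equation}

Let $\lambda=C_2\sqrt L$, with $C_2$ a large constant, and let $\lambda\le\ell\le n$. For a pixel $z$ and a direction $\alpha$, use the coordinates $x_1=\langle u_\alpha,x-z\rangle$ and $x_2=\langle u_\alpha^\perp,x-z\rangle$. Define
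\[
h(x)=\exp\Big(-\frac{x_1^2}{2\ell^2}-\frac{x_2^2}{2\lambda^2}\Big)\cos\frac{x_2}2,\qquad P=\{x\in\Z^2:|x_1|\le\lambda\ell,\ |x_2|\le\lambda^2\}.
\]
We call the restriction $h_P$ of $h$ to $P$ a \emph{needle}.

\begin{lemma}\label{lem:needle}\emph{[Few lines see a needle]} Assume (B) and $P\subset\Omega$. Then $|\mc Ah_P(\theta,t)|\le n^{-b}$ unless
\begin{equation}\label{eq:sees}
|\sin(\theta-\alpha)|<\lambda/\ell\qquad\text{and}\qquad|t-t_\theta(z)|<2\lambda^4 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove a bound $O(n^2e^{-c\lambda^2})$ and take $C_2$ large. Suppose the first condition fails. Since $\sum_{w\notin P}|h(w)|\lesssim\ell\lambda e^{-\lambda^2/4}$, we may replace $h_P$ by $h$ and use \eqref{eq:poisson}. In the rotated coordinates,
\[
|\wh h(\xi)|\le\pi\ell\lambda\sum_\pm\exp\big(-\tfrac12\ell^2\xi_1^2-\tfrac12\lambda^2(\xi_2\pm\tfrac12)^2\big).
\]
For $j\ne0$, the point $\omega u_\theta^\perp+2\pi j$ is at distance at least $2\pi|j|-5.5\ge|j|/2$ from both peaks, so these terms have an acceptable sum. For $j=0$, either $|\omega|\le\frac14$ and $|\xi_2\pm\frac12|\ge\frac14$, or $|\omega|>\frac14$ and $\ell|\xi_1|\ge\lambda/4$. In both cases the term is $O(\ell\lambda e^{-\lambda^2/32})$.

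If the first condition holds, then $|t_\theta(w)-t_\theta(z)|\le2\lambda^2$ on $P$. If the second fails, it follows that $|t-t_\theta(w)|\ge\lambda^4$ on $P$, and (B) gives the bound.
\end{proof}

Let $\mc C_k$ be the set of images on $\Omega$ with at most $k$ nonzero entries, all in $[\frac12,1]$. A strategy \emph{recovers} $\mc C_k$ if $\|\wh X-X\|_2\le\frac18$ with probability at least $\frac34$, for every $X\in\mc C_k$ and all errors bounded by $\delta=n^{-b}$.

\begin{theorem}\label{thm:lower}\emph{[Lower bounds]} Assume (B) and $1\le k\le n^2$. If a strategy recovers $\mc C_k$ using at most $m$ angles and $N$ readings, then
\[
m\ge c\sqrt k/L,\qquad N\ge c(n+k)/L^3 .
\]
If the strategy is a fixed schedule, then moreover
\[
m\ge c\min(k,n)/L^2,\qquad N\ge c\,n\min(k,n)/L^4 .
\]
\end{theorem}

\begin{proof}
We construct random pairs $X^\pm\in\mc C_k$ with $\|X^+-X^-\|_2\ge\frac12$, and run the strategy on both with the same internal randomness. If the two runs receive the same readings, at most one succeeds. So they must receive different readings with probability at least $\frac12$.

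First take $X^-=0$, and let $X^+$ be the indicator of a uniformly random pixel $z$. By (B), the adversary can answer $0$ on every line at distance at least $\lambda^4$ from $z$. The lines read when all answers are $0$ are independent of $z$, and each passes within $\lambda^4$ of $z$ with probability $O(\lambda^4/n)$. Hence
\begin{equation}\label{eq:onepixel}
N\gtrsim n/L^2 .
\end{equation}

Next take a needle with $\alpha$ uniform and, independently, $z$ uniform among the pixels with $|z|\le\rho$. Suppose $N$ lines at $m$ angles are chosen independently of the needle. The probability that one of them satisfies \eqref{eq:sees} is at most $m\lambda/\ell$, and also at most $CN\lambda^5/(\ell\rho)$. If this probability is at least $\frac12$, then
\begin{equation}\label{eq:count}
m\gtrsim\ell/\lambda,\qquad N\gtrsim\ell\rho/\lambda^5 .
\end{equation}

For a general strategy, let $\rho=\sqrt k/4$ and $\ell=\rho/(2\lambda)$. If $\ell<\lambda$, then $k\lesssim L^2$, and the claims follow from \eqref{eq:onepixel} and $m\ge1$. Otherwise the set $\Omega_0$ of pixels with $|w|\le2\rho$ contains $P$ and has at most $k$ elements. Take $X^\pm=\frac34\1_{\Omega_0}\pm\frac14h_P$. By Lemma~\ref{lem:needle}, the adversary can answer with $\frac34\mc A\1_{\Omega_0}$ on every line that violates \eqref{eq:sees}. The run in which all lines are answered this way is independent of the needle. Both actual runs coincide with it unless one of its lines satisfies \eqref{eq:sees}. Thus \eqref{eq:count} applies, and it gives $m\gtrsim\sqrt k/L$ and $N\gtrsim k/L^3$.

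For a fixed schedule, let $\rho=n/2$ and $\ell=\min(k,n)/(16\lambda^3)$. If $\ell<\lambda$, the claims again follow from \eqref{eq:onepixel}. Otherwise $P\subset\Omega$ and $|P|\le k$. Take $X^\pm=\frac34\1_P\pm\frac14h_P$, and answer with $\frac34\mc A\1_P$ on the lines that violate \eqref{eq:sees}. These answers depend on the needle, but the schedule does not. So \eqref{eq:count} applies and gives the last two bounds.
\end{proof}

\section{Reconstruction from aimed scans}\label{sec:algorithm}

We now consider any image in
\[
\mc X=\{X\in[0,1]^\Omega:\|X\|_1\le k\},\qquad k\ge1 .
\]
Fix a contrast $a\in(0,1]$ and a radius $r\ge0$, and put $\Gamma=(1+r)^2/a^2$. A pixel is \emph{bright} if $X_w\ge a$. The \emph{background mass} $\sigma(X)$ is the sum of $X_w$ over the pixels at distance greater than $r$ from every bright pixel. If all nonzero entries of $X$ are at least $a$, then $\sigma(X)=0$ even for $r=0$.

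\subsection{Image reconstruction algorithm}
Algorithm~\ref{alg} works in epochs. Each epoch fixes the set $S$ of pixels near the features found so far. It refines their values additively and searches the other pixels multiplicatively. Progress is measured by the Bregman divergence
\[
\Delta(y,x)=\frac12\sum_{w\in S}(y_w-x_w)^2+\sum_{w\notin S}\Big(y_w\log\frac{y_w}{x_w}-y_w+x_w\Big).
\]
With $C_3=\sup_s\sum_{j\in\Z}|\varphi(s+j)|$ and large constants $C_4,C_5$, the parameters are
\[
\eta=\frac1{4C_0C_3},\quad \varepsilon=n^{-b-3},\quad W=C_4L^{3/2}\sqrt{\Gamma k},\quad T=\lceil C_5\Gamma L^5W\rceil,\quad J=\lceil(b+3)\log_2n\rceil .
\]

\begin{algorithm}[h]
\caption{Reconstruction with aimed line scans}\label{alg}
\begin{algorithmic}
\State $\wh X\gets0$
\For{$J$ epochs}
\State $S\gets$ the pixels within distance $r$ of $\{w:\wh X_w\ge a/2\}$
\State $x\gets\wh X$ on $S$, and $x\gets\varepsilon$ off $S$
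\For{$T$ scans}
\State // Aim.
\State $v\gets1$ on $S$, and $v\gets x$ off $S$; \quad $\mu\gets\mu_v$
\State $\mu^*(\theta)\gets\sup_t\mu(\theta,t)$; \quad $Q\gets\mu^*+W-\E_\theta\mu^*$
\State Draw independently $\theta$ with density $Q/(2\pi W)$, and $s,U$ uniform in $[0,1)$
\State // Scan.
\State Take a reading $y_t$ at each $t\in\mc T=\{t\in s+\Z:\ |t|\le2n,\ \mu(\theta,t)\ge UQ(\theta)\}$
\State // Update.
\State $c_t\gets(y_t-\mc Ax(\theta,t))/\mu(\theta,t)$, clipped to $[-1,1]$
\State $g_w\gets\sum_{t\in\mc T}c_t\,\varphi(t-t_\theta(w))$
\State $\tilde x\gets x+\eta g$ on $S$, and $\tilde x\gets x\exp(\eta g)$ off $S$
\State $x\gets\arg\min_{y\in\mc X}\Delta(y,\tilde x)$
\EndFor
\State $\wh X\gets$ the mean of the $T$ values of $x$ used to aim these scans
\EndFor
\State \Return $\wh X$
\end{algorithmic}
\end{algorithm}

We first check that the algorithm is well defined. All iterates lie in $[0,1]^\Omega$ and are positive off $S$. Within an epoch, all but the first lie in $\mc X$. Since $\varepsilon|\Omega|\le\frac12$ and $T\ge2$, induction gives $\|\wh X\|_1\le k+\frac12$ and $\|x\|_1\le k+1$ throughout. Consequently
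\[
|S|\le(2r+1)^2\cdot\frac{2(k+1)}a\le16\Gamma k,\qquad \|v\|_2^2\le\|v\|_1\le18\Gamma k .
\]
Lemma~\ref{lem:cost} gives $\E_\theta\mu^*\le W$ for $C_4$ large, so $Q\ge\mu^*$ and $\E_\theta Q=W$. Given $\theta$ and $s$, a position $t\in s+\Z$ with $|t|\le2n$ is read with probability $\mu(\theta,t)/Q(\theta)$. Therefore, conditionally on the past, every bounded measurable $F$ satisfies
\begin{equation}\label{eq:intensity}
\E\sum_{t\in\mc T}F(\theta,t)=\frac1W\int_{|t|\le2n}F\mu\,d\tau .
\end{equation}

\subsection{Progress made by one scan}

\begin{lemma}\label{lem:step}\emph{[One aimed scan]} Let $X\in\mc X$, and let $x^+$ be the iterate that follows $x$ within an epoch. Conditionally on the past,
\[
\Delta(X,x)-\E\,\Delta(X,x^+)\ \ge\ \frac\eta W\Big(\frac c{L^4}\|X-x\|_2^2-8n\delta^2\Big).
\]
\end{lemma}

\begin{proof}
Let $e=X-x$, $Z_t=\mc Ae(\theta,t)$ and $\mu_t=\mu(\theta,t)$. Since $X$ lies in the convex set $\mc X$, the Pythagorean inequality for Bregman projections \cite{bregman} gives $\Delta(X,x^+)\le\Delta(X,\tilde x)$. We have $|\eta g_w|\le\eta C_3\le1$, and $\exp(y)-1-y\le y^2$ for $|y|\le1$. Expanding $\Delta$ therefore gives
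\[
\Delta(X,\tilde x)-\Delta(X,x)\le-\eta\langle g,e\rangle+\eta^2\sum_wv_wg_w^2 .
\]
Here $\langle g,e\rangle=\sum_tc_tZ_t$. By Cauchy--Schwarz,
\[
\sum_wv_wg_w^2\le C_3\sum_{t\in\mc T}c_t^2\sum_wv_w|\varphi(t-t_\theta(w))|\le C_0C_3\sum_{t\in\mc T}c_t^2\mu_t .
\]
The observed residual $z_t=y_t-\mc Ax(\theta,t)$ satisfies $|z_t-Z_t|\le\delta$. Hence
\[
c_tz_t=\frac{H(z_t)}{\mu_t}\ge c_t^2\mu_t,\qquad c_tZ_t\ge c_tz_t-\frac{c_t^2\mu_t}4-\frac{\delta^2}{\mu_t},\qquad H(z_t)\ge\frac{H(Z_t)}4-\delta^2 .
\]
Combining these bounds, we obtain for every admissible choice of errors
\[
\Delta(X,x)-\Delta(X,x^+)\ge\eta\sum_{t\in\mc T}\frac{\frac18H(Z_t)-2\delta^2}{\mu_t}.
\]
By \eqref{eq:intensity}, the right side has expectation
$\frac\eta W\big(\frac18\int_{|t|\le2n}H(\mc Ae)\,d\tau-8n\delta^2\big)$.
Finally, $0\le X\le1$ and $0\le x\le v$ give $-v\le e\le1$, so Proposition~\ref{prop:key} applies.
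\end{proof}

\subsection{Number of scans and readings}

\begin{theorem}\label{thm:main}\emph{[Reconstruction from $n+k$ readings at $\sqrt k$ angles]} Assume (A1) and (A2). For every $X\in\mc X$, Algorithm~\ref{alg} uses at most
\[
C\,\Gamma^{3/2}\sqrt k\,\log^{15/2}n\ \text{ scans}\qquad\text{and}\qquad C\,\Gamma^2(n+k)\log^7n\ \text{ readings in expectation.}
\]
For all errors bounded by $\delta$, its output satisfies
\[
\E\|\wh X-X\|_2^2\ \le\ \sigma(X)+Cn\delta^2\log^4n+n^{-b}.
\]
\end{theorem}

The quantity $n\delta^2$ is the order of the noise energy in a single full sweep.

\begin{proof}
There are $JT\lesssim\Gamma L^6W$ scans. By \eqref{eq:intensity} and Lemma~\ref{lem:cost}, each takes at most $(4n+36L\Gamma k)/W$ readings in expectation. This gives both counts.

Consider an epoch that starts from $\wh X$. Let $x^0,\dots,x^{T-1}$ be its iterates and $\wh X'$ their mean. A pixel outside $S$ either contributes to $\sigma(X)$, or lies within distance $r$ of a bright pixel $w$ with $\wh X_w<a/2$. There are at most $4a^{-2}\|\wh X-X\|_2^2$ such $w$. Since $X\le1$,
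\[
\sum_{w\notin S}X_w\le\sigma(X)+16\Gamma\|\wh X-X\|_2^2 .
\]
It follows that
\[
\Delta(X,x^0)\le\tfrac12\|\wh X-X\|_2^2+\log(1/\varepsilon)\sum_{w\notin S}X_w+\varepsilon|\Omega|
\lesssim L\Gamma\big(\|\wh X-X\|_2^2+\sigma(X)+n^{-b-1}\big).
\]
Sum Lemma~\ref{lem:step} over the epoch, and use $\Delta\ge0$ and convexity. Conditionally on the start of the epoch,
\[
\E\|\wh X'-X\|_2^2\le\frac1T\sum_{i<T}\E\|x^i-X\|_2^2\lesssim L^4\Big(\frac WT\Delta(X,x^0)+n\delta^2\Big).
\]
For $C_5$ large, this gives
\[
\E\|\wh X'-X\|_2^2\le\tfrac12\big(\|\wh X-X\|_2^2+\sigma(X)+n^{-b-1}\big)+CL^4n\delta^2 .
\]
The initial squared error is at most $|\Omega|\le4n^2$, and $2^{-J}\le n^{-b-3}$. Iterating $J$ times proves the theorem.
\end{proof}

\begin{corollary}\label{cor:optimal}\emph{[Sample complexity of line probes]} Assume (A1), (A2), (B) and $1\le k\le n^2$. Up to powers of $\log n$, the least number of readings needed to recover $\mc C_k$ is $n+k$, and the least number of angles is $\sqrt k$. One strategy attains both, and with probability at least $\frac34$ it also finds the support exactly.
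\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $a=\frac12$ and $r=0$, and stop if the number of readings would exceed ten times the stated bound. By Markov's inequality, the failure probability is at most $\frac1{10}+o(1)$. On success, the support is $\{w:\wh X_w>\frac14\}$. The lower bounds are those of Theorem~\ref{thm:lower}.
\end{proof}

\section{Overlapping motifs off the grid}\label{sec:offgrid}

Theorem~\ref{thm:main} allows $\varphi$ to change sign and $r$ to be positive. This lets us apply it to the Gaussian motifs considered in \cite{kuo}, with arbitrary centres.

\begin{corollary}\emph{[Gaussian motifs without separation]} Let $Y(x)=\sum_{j=1}^k\alpha_je^{-|x-w_j|^2/2}$, where $w_j\in\R^2$, $|w_j|\le\rho$, $\alpha_j\ge a$ and $Y\le1$. Suppose that readings return $\mc L_\theta[Y](t)$ with error at most $\delta$, and that $\rho$ is large in terms of $a$ and $b$. Then a strategy with at most $\sqrt k\log^C\rho$ scans and $(\rho+k)\log^C\rho$ expected readings returns $Y^\sharp$ with
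\[
\E\|Y^\sharp-Y\|_{L^2}^2\le\rho\,\delta^2\log^C\rho+\rho^{-b}.
\]
\end{corollary}

\begin{proof}
Let $\lambda=C_6\sqrt{\log\rho}$, $f(x)=Y(x/\lambda)$, $n=\lceil2\rho\lambda\rceil$ and $X=f|_\Omega$. Since $Y\le1$, we have $\alpha_j\le1$ and $k\lesssim\rho^2/a$. Call a quantity \emph{negligible} if it can be made smaller than any prescribed power of $1/\rho$ by enlarging $C_6$.

Choose $\varphi$ with $\wh\varphi$ smooth, real and even, equal to $1$ on $[-\frac92,\frac92]$ and supported in $[-5,5]$. It satisfies (A1) and (A2). We have $|\wh f(\xi)|\lesssim k\lambda^2e^{-\lambda^2|\xi|^2/2}$, and $\sum_{w\notin\Omega}f(w)$ is negligible. By \eqref{eq:poisson} and the projection slice theorem, $\mc AX(\theta,t)$ differs from $\mc L_\theta[f](t)=\lambda\mc L_\theta[Y](t/\lambda)$ by a uniformly negligible amount. So we can read $\mc AX$ with error $\lambda\delta$ plus a negligible term.

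Next, $\|X\|_1\lesssim k\lambda^2$, and the pixel nearest to $\lambda w_j$ has value at least $a/2$. With contrast $a/2$ and $r=\lambda^2+1$, the background mass is $O(k\lambda^2e^{-\lambda^2/4})$, which is negligible. Apply Theorem~\ref{thm:main} with exponent $b+1$ and $\Gamma\lesssim\lambda^4/a^2$ to obtain $\wh X$.

Finally, let $\chi$ have Fourier transform $\wh\varphi(|\xi|)$. The map $y\mapsto\sum_wy_w\chi(\cdot-w)$ is bounded from $\ell^2$ to $L^2$. By Poisson summation, it sends $X$ to $f$ up to a negligible error. Take $Y^\sharp(x)=\sum_w\wh X_w\chi(\lambda x-w)$.
\end{proof}

\section{Summary \& Discussion}

Line integrals are coherent measurements, and a fixed schedule pays for this with about $n$ readings per active pixel in the worst case. For nonnegative samples of bounded contrast, feedback removes that cost. When $k\ge n$, an aimed line probe needs only polylogarithmically many readings per active pixel. Up to logarithms, this is the count that CS obtains with fully delocalized measurements.

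The result has several limitations. The counts depend polynomially on the contrast $1/a$, and we do not know whether this dependence can be removed. The point spread function is assumed known, so the blind calibration problem of \cite{kuo} remains. We count readings and rotations, but not the travel of the probe between readings, which is $O(n)$ per scan. The logarithmic powers are large and have not been optimized, and we make no claim about performance at laboratory image sizes. Finally, the guarantee concerns Algorithm~\ref{alg}. It does not locate the average-case phase transition of the Lasso with random angles observed in \cite{kuo}.

Two further questions seem natural. Algorithm~\ref{alg} aims again after every scan, and it would be useful to know whether a bounded number of rounds of feedback is enough. It would also be interesting to find the analogue of Proposition~\ref{prop:key} for lines in three dimensions, where it would bear on scanning X-ray and electron tomography.

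\begin{thebibliography}{99}
\bibitem{oneil} G. D. O'Neil, H.-W. Kuo, D. N. Lomax, J. Wright and D. V. Esposito, ``Scanning line probe microscopy: beyond the point probe,'' \emph{Anal. Chem.}, vol. 90, 2018.
\bibitem{kuo} H.-W. Kuo, A. E. Dorfi, D. V. Esposito and J. N. Wright, ``Compressed sensing microscopy with scanning line probes,'' arXiv:1909.12342.
\bibitem{jorgensen} J. S. J{\o}rgensen and E. Y. Sidky, ``How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT,'' arXiv:1412.6833.
\bibitem{alberti} G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso, ``Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform,'' arXiv:2302.03577.
\bibitem{dossal} C. Dossal, V. Duval and C. Poon, ``Sampling the Fourier transform along radial lines,'' arXiv:1612.06752.
\bibitem{boyer} C. Boyer, J. Bigot and P. Weiss, ``Compressed sensing with structured sparsity and structured acquisition,'' arXiv:1505.01619.
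\bibitem{ipw} P. Indyk, E. Price and D. P. Woodruff, ``On the power of adaptivity in sparse recovery,'' arXiv:1110.3850.
\bibitem{davenport} M. A. Davenport, A. K. Massimino, D. Needell and T. Woolf, ``Constrained adaptive sensing,'' arXiv:1506.05889.
\bibitem{batenburg} K. J. Batenburg, W. J. Palenstijn, P. Bal\'azs and J. Sijbers, ``Dynamic angle selection in binary tomography,'' \emph{Comput. Vis. Image Underst.}, vol. 117, 2013.
\bibitem{burger} M. Burger, A. Hauptmann, T. Helin, N. Hyv\"onen and J.-P. Puska, ``Sequentially optimized projections in X-ray imaging,'' arXiv:2006.12579.
\bibitem{helin} T. Helin, N. Hyv\"onen and J.-P. Puska, ``Edge-promoting adaptive Bayesian experimental design for X-ray imaging,'' arXiv:2104.00301.
\bibitem{dinh} S. Dinh, Z. W. Di and M. Menickelly, ``Edge-aligned beam placement in scanning probe tomography via reconstruction-free sequential design of experiments,'' arXiv:2606.21713.
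\bibitem{gordon} R. Gordon, R. Bender and G. T. Herman, ``Algebraic reconstruction techniques (ART) for three-dimensional electron microscopy and X-ray photography,'' \emph{J. Theor. Biol.}, vol. 29, 1970.
\bibitem{kivinen} J. Kivinen and M. K. Warmuth, ``Exponentiated gradient versus gradient descent for linear predictors,'' \emph{Inform. and Comput.}, vol. 132, 1997.
\bibitem{strohmer} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol. 15, 2009.
\bibitem{agarwal} A. Agarwal, S. Negahban and M. J. Wainwright, ``Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions,'' \emph{NIPS}, 2012.
\bibitem{cordoba} A. C\'ordoba, ``The Kakeya maximal function and the spherical summation multipliers,'' \emph{Amer. J. Math.}, vol. 99, 1977.
\bibitem{bourgain} J. Bourgain, ``Besicovitch type maximal operators and applications to Fourier analysis,'' \emph{Geom. Funct. Anal.}, vol. 1, 1991.
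\bibitem{stein} E. M. Stein, \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{quinto} E. T. Quinto, ``Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$,'' \emph{SIAM J. Math. Anal.}, vol. 24, 1993.
\bibitem{jarnik} V. Jarn\'ik, ``\"Uber die Gitterpunkte auf konvexen Kurven,'' \emph{Math. Z.}, vol. 24, 1926.
\bibitem{bregman} L. M. Bregman, ``The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 7, 1967.
\end{thebibliography}
\end{document}
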